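# Sorting with the Query by Committee algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how informative the queries of a two-member committee are when the concept is a linear order and the instances are comparisons. A version space is then the set of linear extensions of a partial order. For every $\delta<(5-\sqrt5)/10$, we show that with probability bounded away from zero the next query leaves at least a fraction $\delta$ of the version space on each side. This holds uniformly over all partial orders, and the threshold cannot be raised. The information gain therefore exceeds an absolute constant, and the committee completes any partial order with the optimal number of comparisons, up to a constant factor. For every $\delta<1/2$, we also show that a partial order of large width $w$ has $\Omega(w^2)$ comparisons that split it this evenly.

**Keywords:** query by committee, information gain, linear extensions, balanced pairs

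## 1. Introduction

The Query by Committee algorithm, **QBC** (Seung, Opper & Sompolinsky, 1992), asks for the label of a random instance when two random consistent hypotheses disagree on it. Freund, Seung, Shamir and Tishby (1997) showed that it learns quickly if the expected information gain of its queries is bounded below on every version space. They proved a dimension-free bound when a convex version space is cut by planes with uniformly distributed offsets, and asked for bounds for other concept classes. Later work treated kernels (Gilad-Bachrach, Navot & Tishby, 2005) and structured concepts (Tosh & Dasgupta, 2018).

Here we take the instances to be comparisons between $n$ items. This is the perceptron problem in $R^n$ with inputs $(e_i-e_j)/\sqrt2$. The version spaces are still convex, but there is only one plane in each available direction, so the argument from uniform offsets does not apply.

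Even the existence of one informative query is a classical problem. Call a pair of items *$\delta$-balanced* if each of its two orders occurs in at least a fraction $\delta$ of the linear extensions. Kahn and Saks (1984) proved that every partial order other than a chain has a $3/11$-balanced pair. Kahn and Linial (1991) gave a shorter proof with a smaller constant. Brightwell, Felsner and Trotter (1995) raised the constant to
$$\delta_0=\frac{5-\sqrt5}{10}=0.27639\ldots,$$
and the 1/3–2/3 conjecture asserts that $1/3$ is possible. One balanced pair does not suffice for a filter, because the many unbalanced pairs might account for nearly all the accepted instances. Our question is whether *a constant fraction of the committee's disagreements fall on balanced pairs*.

We prove that they do for every $\delta<\delta_0$, and that they need not for any $\delta>\delta_0$. Equivalently, below $\delta_0$ the number of $\delta$-balanced pairs has the same order as the expected number of pairs on which two random extensions disagree. We know of no earlier result that determines this order. It follows that **QBC** matches, up to a constant factor, the number of comparisons used by algorithms designed for sorting under partial information (Kahn & Kim, 1995; Cardinal et al., 2013; Haeupler et al., 2024; van der Hoog & Rutschmann, 2024).

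The only obstruction to raising $\delta$ towards $1/2$ comes from items whose rank fluctuates by a bounded amount. For the other items we obtain a count at every $\delta<1/2$. This relates to the conjecture of Kahn and Saks that large width forces a pair with balance close to $1/2$. Komlós (1990) proved it when a constant fraction of the items are minimal. Aires and Kahn (2025a, 2025b) proved it for linear width, and reached the same conclusion for bounded width when some rank has large variance. We recall that Aires announced a proof of the conjecture in 2026, through a dichotomy between a nearly uniformly ordered set and an item inserted into a nearly fixed order. We have not been able to consult that work. Nothing here depends on it, and we claim no priority for the existence of a single pair. Our count gives $\Omega(w^2)$ such pairs for width $w$, which is the best possible order.

Section 2 fixes the notation and Section 3 gives two examples. Section 4 states the theorems and applies them to **QBC**. Section 5 proves the counting theorems, with two lemmas deferred to the appendices. Section 6 lists what remains open.

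## 2. Preliminaries

Let $P$ be a partial order on $n$ items, with $e(P)$ linear extensions. We write $x\parallel y$ for incomparable items. The *width* of $P$ is the size of its largest antichain. Let $f:P\to\{1,\dots,n\}$ be a uniformly random extension, and put
$$p_{xy}=\Pr(f(x)<f(y)),\qquad K(P)=\sum_{\{x,y\}}2p_{xy}p_{yx}.$$
We denote by $N_\delta(P)$ the number of pairs with $\min(p_{xy},p_{yx})\ge\delta$. Clearly $K\ge2\delta(1-\delta)N_\delta$.

In our learning problem the prior is uniform on the extensions of an initial partial order, and **Sample** returns a uniformly random pair. **QBC** draws two independent orders from the version space, and calls **Label** if they disagree on the pair. Every version space consists of the extensions of some $P$. Its Gibbs prediction error is $K(P)/\binom n2$. If $P$ is not a chain, the next query is $\{x,y\}$ with probability $2p_{xy}p_{yx}/K(P)$. Its expected information gain is
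$$G(P)=\frac1{K(P)}\sum_{\{x,y\}}2p_{xy}p_{yx}\,\mathcal H(p_{xy}),$$
where $\mathcal H$ is the binary entropy.

Let $h(x)=Ef(x)$, and let $m_x$ be an integer median of $f(x)$. The *spread* of $x$ is
$$\sigma(x)=E|f(x)-m_x|\ \ge\ |h(x)-m_x|.$$
We say that $x$ *crosses* the integer $k$ if exactly one of $f(x),m_x$ is at most $k$. For an interval $W$, let $\sigma_W(x)$ be the expected number of integers in $W$ that $x$ crosses. Over disjoint intervals these numbers sum to at most $\sigma(x)$.

We use four known facts.

**(F1)** The sequence $\Pr(f(x)=k)$ is log-concave and its support is an interval (Stanley, 1981).

**(F2)** Let $x\parallel y$, $u=f(y)-f(x)$, $a_i=\Pr(u=i)$ and $b_i=\Pr(u=-i)$, for $i\ge1$. Then $a_1=b_1>0$ and $a_2+b_2\le a_1+b_1$. Both sequences are log-concave and are supported on initial segments (Kahn & Saks, 1984).

**(F3)** For distinct $x,y,z$, let $p(i,j)=\Pr(f(y)-f(x)=i,\ f(z)-f(y)=j)$. Then $p(1,1)p(2,2)\le p(1,2)p(2,1)$ (Brightwell, Felsner & Trotter, 1995).

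**(F4)** Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables in $[0,1]$, independent of $f$. The vector $F(x)=U_{f(x)}$ is uniform on the *order polytope*, the set of order-preserving maps $P\to[0,1]$ (Stanley, 1986). Hence any linear image $\Gamma$ of $F$ is log-concave, and so is the function $z\mapsto\Pr(\Gamma\in z+B)$ for convex $B$ (Prékopa, 1973). A real log-concave variable with standard deviation $\gamma>0$ has density at most $1/\gamma$ (Lovász & Vempala, 2007).

We also use the elementary fact that the tail sums of a log-concave sequence are log-concave. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $P$.

## 3. Two simple sorting problems

The *ladder* has items $x_1,\dots,x_n$, with $x_i<x_j$ whenever $j\ge i+2$. Its infinite version is the extremal example of Brightwell, Felsner and Trotter. An extension is a choice of disjoint adjacent transpositions, so the number $\phi_n$ of extensions is a Fibonacci number. The pair $x_i,x_{i+1}$ is transposed with probability $\phi_{i-1}\phi_{n-i-1}/\phi_n$, which tends to $\delta_0$ as $\min(i,n-i)\to\infty$. Thus $K=\Theta(n)$, whereas $N_\delta$ stays bounded for each $\delta>\delta_0$. The better balanced pairs lie at the two ends, and the committee rarely selects them.

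Next take a chain of length $n$ and $r$ items unrelated to anything, where $1\ll r\ll n$. Each unrelated item has spread of order $n$, and is well balanced against a constant fraction of the chain. An item in the middle of the chain has spread of order $\sqrt r$. However, it moves together with its neighbors in the chain and is balanced with none of them. So a group of items with large spread need not contain a balanced pair. We shall show that this happens only when items of still larger spread are responsible for the motion.

## 4. Relating balanced pairs and information gain

**THEOREM 1** *For every $0<\delta<\delta_0$ there is $c>0$ such that $N_\delta(P)\ge cK(P)$ for all finite partial orders $P$. For $\delta>\delta_0$ there is no such $c$.*

**THEOREM 2** *For every $0<\delta<1/2$ there are positive constants $c,C,s_0,w_0$ such that every finite partial order satisfies:*

1. *$N_\delta\ge c\sum_{x:\,\sigma(x)\ge s_0}\sigma(x)$.*
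2. *$K\le C(N_\delta+n)$.*
3. *If the width is $w\ge w_0$, then $N_\delta\ge cw^2$.*

By part 2, a constant fraction of the queries are nearly exact bisections for as long as the prediction error exceeds a sufficiently large multiple of $1/n$. Theorem 1 covers the whole run, and gives the following.

**THEOREM 3** *There is an absolute constant $g>0$ such that $G(P)\ge g$ whenever $P$ is not a chain. Moreover, if* **QBC** *is started from any $P$ and run without a stopping rule, then:*

1. *For every target extension, the expected number of queries until the target is identified is $O(\log e(P))$.*
2. *For a random target and $T\ge n$, the expected number of queries among the first $T$ instances is at most $(n/g)\log_2(eT/n)$. The expected prediction error after these instances is at most $1/T$ times this bound.*

The first bound is optimal up to a constant, since any method needs $\log_2e(P)$ comparisons on average.

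**Proof:** A query is $1/4$-balanced with probability at least $\frac38N_{1/4}/K$. By Theorem 1 this is at least an absolute constant $c$, so we may take $g=c\,\mathcal H(1/4)$. Whatever its answer, such a query removes at least a quarter of the version space. A run therefore contains at most $\log_{4/3}e(P)$ of them, and the expected number of all queries is at most $c^{-1}\log_{4/3}e(P)$.

For part 2 we use the comparison of information gains due to Freund et al. The expected cumulative gain is at least $g$ times the expected number of queries. It is at most the expected entropy of the labels of all $T$ instances. The VC dimension is at most $n$, so Sauer's lemma bounds this entropy by $n\log_2(eT/n)$. Finally, the expected number of queries is the sum of the expected errors at times $0,\dots,T-1$. These are nonincreasing, because $p_{xy}$ is a martingale and $p(1-p)$ is concave. ∎

## 5. Counting balanced pairs

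We first bound $K$ by a sum of spreads. We then find balanced pairs that account for the items of large spread, and last for the items of bounded spread.

### 5.1. Disagreement and spread

**LEMMA 1**

*(a) For integers $j,\ell\ge1$, each of $\Pr(f(x)-m_x\ge j\ell)$ and $\Pr(m_x-f(x)\ge j\ell)$ is at most $(2\sigma(x)/\ell)^j$. If $s\ge\max(1,\sigma(x))$, then $\Pr(|f(x)-m_x|\ge t)\le6e^{-t/(7s)}$.*

*(b) $\Pr(f(x)=k)\le72/\sigma(x)$ for every $k$.*

*(c) For $s\ge1$, at most $2\ell+10s$ items of spread at most $s$ have their median in a given interval of length $\ell$.*

**Proof:** (a) By (F1), the tail $\Pr(f(x)-m_x\ge i)$ is log-concave in $i$. It is at least $1/2$ at $i=0$ and at most $\sigma(x)/\ell$ at $i=\ell$. This gives the first bound, and the lower tail is symmetric. For the second bound take $\ell=\lceil6s\rceil$.

(b) Let the largest probability be $M$, attained at $k_0$, and let $\ell=\lceil2/M\rceil\le3/M$. By unimodality the probabilities at $k_0\pm\ell$ are at most $M/2$. By log-concavity those at $k_0\pm i$ are at most $M2^{-\lfloor i/\ell\rfloor}$. Hence $\sigma(x)\le E|f(x)-k_0|\le8M\ell^2\le72/M$.

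(c) Each such item is ranked within $2s$ of the interval with probability at least $1/2$. There are at most $\ell+4s+1$ such ranks. ∎

The next estimate is part of the method of Kahn and Saks.

**LEMMA 2** *In the notation of (F2), let $B=\Pr(u<0)$ and $\rho=b_1/B$. Then $E\max(-u,0)\le B/\rho$, and $\Pr(u\le k)\le B(1+\rho)^k$ for integers $k\ge0$.*

**Proof:** The tails $B_k=\sum_{i>k}b_i$ are log-concave and $B_1/B_0=1-\rho$. Thus $B_k\le B(1-\rho)^k$, and summing gives the first claim. Also $b_2=B_1-B_2\ge b_1(1-\rho)$, so $a_2\le a_1(1+\rho)$. By log-concavity $a_i\le\rho B(1+\rho)^{i-1}$, which gives the second claim. ∎

The following lemma is a variant of the inequality of Diaconis and Graham (1977), in which items of very small spread are omitted.

**LEMMA 3** *$K\le C\sum_{x:\,\sigma(x)\ge1/32}\sigma(x)$, with $C$ absolute.*

**Proof:** Suppose that $x\parallel y$ and both spreads are below $1/32$. With probability above $1/2$ both items are at their medians, so we may assume $D=m_y-m_x\ge1$. Put $j=\lceil D/2\rceil$. Lemma 2 with $k=D$ gives $p_{yx}\ge2^{-D-1}\ge4^{-j}/2$. For $y$ to precede $x$, one of the two must move at least $j$ places from its median towards the other. Lemma 1(a) then gives $p_{yx}<2\cdot16^{-j}\le4^{-j}/2$, a contradiction.

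Charge each incomparable pair to a member $x$ of larger spread, and let $s=\max(1,\sigma(x))\le32\sigma(x)$. By Lemma 1(a), $\min(p_{xy},p_{yx})\le12e^{-|m_x-m_y|/(14s)}$. By Lemma 1(c), the sum over the pairs charged to $x$ is at most $Cs$. ∎

### 5.2. Items of large spread

Fix $0<\delta<1/2$ and write $\eta=1/2-\delta$. An item of spread $s$ either moves across a nearly stationary background, or is surrounded by items that also move on the scale $s$. The second situation, at a rank $t$, is expressed by
$$\sum_{y:\,\sigma(y)\ge as}\Pr(|f(y)-t|\le s)\ \ge\ as. \tag{1}$$

**LEMMA 4** *There is $a=a(\delta)\in(0,1/2)$ with the following property. If $s=\sigma(x)\ge1/a$, then either $x$ forms $\delta$-balanced pairs with at least $as/2$ items of smaller spread, or (1) holds with $t=m_x$.*

**Proof:** By Lemma 1(b), both $m_x$ and $n+1-m_x$ are at least $s/144$. So for small $a$, all the integers within $2as$ of $m_x$ are ranks, and there are at least $2as$ of them. If (1) fails, the expected number of these ranks held by items of spread below $as$ is at least $as$.

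Apply Lemma 1(a,c) at the scale $as$. For a suitable absolute constant $L$, the items with $|m_y-m_x|>Las$ contribute at most $as/2$ to this expectation. Hence at least $as/2$ items $y$ have $\sigma(y)<as$ and $|m_y-m_x|\le Las$.

Let $J$ be the interval of radius $(L+2/\eta)as$ around $m_x$. For each such $y$, Markov's inequality gives $\Pr(f(y)\notin J)\le\eta/2$. Lemma 1(b) gives $\Pr(f(x)\in J)\le72(2L+4/\eta+1)a$, which is at most $\eta/2$ for small $a$. Therefore $p_{xy},p_{yx}\ge1/2-\eta$. ∎

The main step deals with the second alternative.

**LEMMA 5** *For every $0<\delta<1/2$ and $a\in(0,1)$, the following holds for all sufficiently large $R$. Let $s\ge R$, let $t$ be an integer, and let $W=[t-Rs,t+Rs]$. Suppose that (1) holds and that*
$$\sum_{y:\,\sigma(y)>2s}\sigma_W(y)\le s^2/R. \tag{2}$$
*Then at least $s^2/R$ of the $\delta$-balanced pairs have both medians in $W$.*

The proof is in Appendix A, and its idea is as follows. If balanced pairs are scarce, the ranks near $t$ are governed by boundedly many random variables. Convexity then forces the mean ranks to be evenly spaced, even after the distribution of $f$ is reweighted. It follows that every pattern of fluctuation occurs at every offset. We are thus led back to the parallel planes of Freund et al., where some offset must bisect. The only escape is for all items to move together, as in Section 3, and (2) excludes that.

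**Proof of Theorem 2:** Take $a$ from Lemma 4, take $R\ge1/a$ large, and set $s_0=R$. Call an item of spread at least $R$ *lone* if it satisfies the first alternative of Lemma 4, and *crowded* otherwise. Then
$$\sum_{x\text{ lone}}\sigma(x)\le2N_\delta/a. \tag{3}$$

For crowded $x,y$, say that $y$ *dominates* $x$ if
$$\sigma(x)^{1/2}|m_x-m_y|\le4R\left(\sigma(y)^{3/2}-\sigma(x)^{3/2}\right).$$
This forces $\sigma(y)\ge\sigma(x)$, and the relation is reflexive and transitive. A *peak* is a crowded item that is not dominated by one of strictly larger spread. Every crowded item is dominated by a peak.

Go through the peaks in order of decreasing spread, and select $z$ if the interval $W_z=[m_z-R\sigma(z),m_z+R\sigma(z)]$ is disjoint from those already selected. For every crowded $x$ there is then a selected $z$ with
$$\sigma(x)\le\sigma(z),\qquad|m_x-m_z|\le6R\sigma(z)\,(\sigma(z)/\sigma(x))^{1/2}.$$
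For a given $z$, Lemma 1(c) allows at most $CR\sigma(z)2^{j/2}$ such items with $2^{-j-1}<\sigma(x)/\sigma(z)\le2^{-j}$. Summing over $j\ge0$ gives
$$\sum_{x\text{ crowded}}\sigma(x)\le CR\sum_{z\text{ selected}}\sigma(z)^2. \tag{4}$$

Fix a selected $z$ and put $s=\sigma(z)$. Let $y$ be crowded with $\sigma(y)=\lambda s>2s$, and let $D=|m_y-m_z|/(Rs)$. Since $y$ does not dominate $z$, we have $D>4(\lambda^{3/2}-1)\ge2\lambda^{3/2}$. By Lemma 1(a), $y$ crosses a given integer of $W_z$ with probability at most $6\exp(-RD^{1/3}/14)$. By Lemma 1(c), at most $C2^iRs$ such items have $2^i\le D<2^{i+1}$. So for large $R$ the crowded items contribute at most
$$CR^2s^2\sum_{i\ge0}2^i\exp(-R2^{i/3}/14)\le\frac{s^2}{2R}$$
to the left side of (2), with $W=W_z$.

Either the lone items contribute more than $s^2/(2R)$, or Lemma 5 gives $s^2/R$ balanced pairs with medians in $W_z$. The intervals $W_z$ are disjoint, so
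$$\sum_{z\text{ selected}}\sigma(z)^2\le2R\sum_{x\text{ lone}}\sigma(x)+RN_\delta.$$
With (3) and (4) this proves part 1. Part 2 follows from Lemma 3.

For part 3 it suffices to show that an antichain $A$ of size $w$ satisfies
$$\sum_{x\in A}\sigma(x)\ge w^2/48-w/2, \tag{5}$$
since the items of spread below $s_0$ contribute at most $s_0w$. We use the interval in which an item can move when the others are fixed, as do Aires and Kahn (2025a).

Given the coordinates of $F$ outside $A$, those in $A$ range over a box, with side lengths $\ell_x$. Let $S$ be the part of the order polytope where $\sum_{x\in A}\ell_x\le w^2/(6n)$. The polytope also contains the cube $Q$ of maps that are arbitrary on $A$, equal to $0$ on the items below some member of $A$, and equal to $1$ elsewhere. It therefore contains $(1-\tau)S+\tau Q$, where $\tau=w/(2n)$.

In passing from $S$ to this set, each box is stretched to sides $(1-\tau)\ell_x+\tau$, and the other coordinates are scaled by $1-\tau$. Volume is multiplied by at least
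$$(1-\tau)^n\prod_{x\in A}(1+\tau/\ell_x)\ge2^{-w}4^w\ge2,$$
where we used the convexity of $\ln(1+\tau/\ell)$ in $\ell$. Hence $\Pr(F\in S)\le1/2$ and $E\sum\ell_x\ge w^2/(12n)$.

Given the relative order of the other items, $f(x)$ is uniform on some number $L_x$ of consecutive ranks. So $\sigma(x)\ge(EL_x-1)/4$. Moreover $(n+1)E\ell_x=EL_x+1$ by (F4). This proves (5). ∎

### 5.3. Items of bounded spread

Brightwell, Felsner and Trotter found a balanced pair among three items whose mean ranks differ by at most $2$. We need their statement with some slack. Appendix B proves it by their method.

**LEMMA 6** *Let $0<\delta<\delta_0$ and $\kappa=\min(0.01,\delta_0-\delta)$. Let $x,y,z$ be distinct items that do not form a chain, with $h(x)\le h(y)\le h(z)$. If neither $\{x,y\}$ nor $\{y,z\}$ is $\delta$-balanced, then $h(z)-h(x)\ge2+\kappa$.*

The slack lets us place a balanced pair near any prescribed item that moves.

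**LEMMA 7** *For every $0<\delta<\delta_0$ and $s\ge144$ there is an integer $R$ with the following property. Let $1/32\le\sigma(x)<s$ and $W=[m_x-R,m_x+R]$. If $\sum_{y:\,\sigma(y)\ge s}\sigma_W(y)\le1/R$, then some $\delta$-balanced pair has both medians in $W$.*

**Proof:** Suppose there is no such pair. Constants may depend on $s$, and $o(1)$ refers to $R\to\infty$. By adding chains below and above all of $P$, we may assume that every integer of $W$ is a rank. This only shifts the ranks, and the new items have spread zero. Call an item *large* if its spread is at least $s$, and *small* otherwise.

With probability at least $1-1/R$, no large item crosses an integer of $W$. On this event no large item has its rank in the interior of $W$. Otherwise it would have the same rank throughout the event, contrary to Lemma 1(b). On the same event, the number of large items ranked below the interior is a fixed number $\ell$.

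List the small items by nondecreasing mean as $x_{\ell+1},x_{\ell+2},\dots$, with $x=x_{i_0}$. By Lemma 1(c), $|h(x_i)-h(x_j)|\ge|i-j|/2-C$. By Lemma 1(a), $f$ therefore reverses the listed order of $x_i,x_j$ with probability at most $Ce^{-c|i-j|}$.

Let $I$ be the interval of indices with $|h(x_i)-m_x|\le R/2$. For $i\in I$, outside an event of probability $o(1)$, the distance $|f(x_i)-i|$ is at most the number of small items reversed with $x_i$. Since $f(x_i)$ has bounded variance, we obtain two conclusions:

(i) $|h(x_i)-i|\le C$.

(ii) If $x_{i-L}<\dots<x_{i+L}$ is a chain, then $\Pr(f(x_i)\ne i)\le Ce^{-cL}+o(1)$. By Cauchy–Schwarz, $E|f(x_i)-i|$ then has a bound of the same form.

Fix $L$ so that, for large $R$, the last bound is below $\min(\kappa/4,1/32)$.

By Lemma 1(a,c), the small items whose means are farther than a suitable $C$ from a given rank hold that rank with total probability below $1/2$. So every interior rank of $W$ is within $C$ of the mean of a small item. With (i), this shows that $I$ extends at least $R/2-C$ to each side of $i_0$.

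On $I$ put $d_i=h(x_i)+h(x_{i+1})-(2i+1)$. The increment
$$d_{i+1}-d_i=h(x_{i+2})-h(x_i)-2$$
is nonnegative if $x_i,x_{i+1},x_{i+2}$ form a chain. Otherwise it is at least $\kappa$, by Lemma 6. By (i), at most $C/\kappa$ of these triples are not chains.

For large $R$ there are consequently indices $i_-<i_0-L$ and $i_+>i_0+L$ in $I$ such that (ii) applies at $i_\pm$ and at $i_\pm+1$. Then $|d_{i_\pm}|<\kappa/2$, so every triple between them is a chain. Now (ii) applies at $i_0$ and gives $\sigma(x)<1/32$, a contradiction. ∎

**Proof of Theorem 1:** The ladder proves the second statement. For the first, take $s=\max(s_0,144)$ and take $R$ from Lemma 7. By Theorem 2, the sum $\Sigma$ of the spreads that are at least $s$ is at most $CN_\delta$.

Consider the items with $1/32\le\sigma(x)<s$ and their intervals $W$. Each interval either contains the medians of a balanced pair or satisfies $\sum_{\sigma(y)\ge s}\sigma_W(y)>1/R$. By Lemma 1(c), an integer lies in at most $4R+10s$ of the intervals. So there are at most $(4R+10s)(N_\delta+R\Sigma)$ such items, and their total spread is at most $CN_\delta$. Lemma 3 completes the proof. ∎

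## 6. Summary

On comparisons, the information gain of **QBC** has a lower bound that depends neither on the number of items nor on what is already known about them. The reason is that balanced pairs carry a constant share of all disagreement. The threshold for this property is exactly $(5-\sqrt5)/10$, whatever the truth of the 1/3–2/3 conjecture.

Our argument leaves the endpoint $\delta=\delta_0$ undecided. It also gives no numerical constants, because Lemma 5 is proved by compactness. It would be interesting to determine $\inf_PG(P)$, and to compare it with the constant $1/9+7/(18\ln2)$ that Freund et al. obtained for parallel planes.

## Appendix A. Proof of Lemma 5

Suppose there is a sequence of counterexamples with $R\to\infty$, and hence $s\to\infty$. The notation $o(\cdot)$ refers to this sequence, with all other parameters fixed. By adding chains below and above $P$, we may assume that every integer of $W$ is a rank. Define
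$$Y_x=\frac{f(x)-t}s,\qquad\mu_x=EY_x,\qquad\xi_x=Y_x-\mu_x,$$
$$\Omega=\{x:\sigma(x)\le2s\},\qquad\Omega_r=\{x\in\Omega:|\mu_x|\le r\}.$$
For each fixed $r$, the set $\Omega_r$ contains only $o(s^2)$ balanced pairs. By Lemma 1,
$$\Pr(|\xi_x|\ge z)\le Ce^{-z/14}\quad(x\in\Omega),\qquad\#\{x\in\Omega:j\le\mu_x\le j+1\}\le Cs. \tag{A.1}$$

The remaining items are rarely nearby:
$$\sum_{y\notin\Omega}\Pr(|Y_y|\le r)=o(s). \tag{A.2}$$
Indeed, if $|m_y-t|\ge(r+1)s$, then $|Y_y|\le r$ forces $y$ to cross at least $s-1$ integers of $W$. If $|m_y-t|<(r+1)s$, then $\sigma_W(y)\ge cs$ by Lemma 1(b). In both cases the probability is at most $C\sigma_W(y)/s$, and (2) applies.

Put $\Gamma_{xy}=(n+1)(F(x)-F(y))/s$. The variable $(n+1)(U_j-U_i)$ has mean $j-i$ and variance at most $|j-i|$. So, uniformly for $x,y\in\Omega_r$,
$$E(\Gamma_{xy}\mid f)=Y_x-Y_y,\qquad\|\Gamma_{xy}-(Y_x-Y_y)\|_2=o(1). \tag{A.3}$$
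Call $x,y$ *$\gamma$-separated* if $\|\xi_x-\xi_y\|_2\ge\gamma$. For such a pair in $\Omega_r$, (F4) and (A.3) give, uniformly over intervals $J$,
$$\Pr(Y_x-Y_y\in J)\le2|J|/\gamma+o(1). \tag{A.4}$$

**Step 1.** *For every $r$ and $\epsilon>0$ there is $M$ such that, eventually, we can choose at most $M$ centers in $\Omega_r$ so that all but $\epsilon s$ items $x\in\Omega_r$ satisfy $\|\xi_x-\xi_z\|_2<\epsilon$ for some center $z$.*

We first show that, for large $M$, any $M$ pairwise $\epsilon$-separated items of $\Omega_r$ include a balanced pair. This is a variant of the pigeonhole principle of Komlós (1990). By (A.1) and (A.4), we can cut the line into a fixed number $\beta$ of intervals so that the values $Y_x,Y_y$ of a separated pair fall in the same interval with probability at most $\eta$.

Suppose that $M=2^k$ separated items include no balanced pair. Their majority tournament has a transitive subtournament $x_1,\dots,x_k$, so $p_{x_ix_j}>1/2+\eta$ for $i<j$. Let $I_i$ be the index, from left to right, of the interval containing $Y_{x_i}$. Then $E\,\mathrm{sign}(I_j-I_i)\ge\eta$ for $i<j$.

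Hilbert's inequality states that $|\sum_{i\ne j}u_iv_j/(j-i)|\le\pi\|u\|_2\|v\|_2$. It gives
$$\eta\sum_{i<j}\frac1{j-i}\ \le\ E\sum_{b=1}^\beta\sum_{i\ne j}\frac{\mathbf 1(I_i<b)\,\mathbf 1(I_j=b)}{j-i}\ \le\ \pi\beta k.$$
The left side grows like $\eta k\ln k$, so this fails for large $k$.

If the centers did not exist, choosing items one at a time would give at least $(\epsilon s)^M$ ordered separated $M$-tuples. Each contains a balanced pair, and a pair lies in at most $M^2|\Omega_r|^{M-2}$ tuples. This would give $cs^2$ balanced pairs in $\Omega_r$, which is impossible.

**Step 2.** Call a function $\omega$ of $f$ a *weight* if $0\le\omega\le2$ and $E\omega=1$. Put $\mu^\omega_x=E(\omega Y_x)$, so that $|\mu^\omega_x-\mu_x|\le C$ on $\Omega$. *For any sequence of weights, the measures that put mass $1/s$ at each $\mu^\omega_x$, $x\in\Omega$, converge vaguely to Lebesgue measure.*

Let $\nu$ be a subsequential limit. We first show that $\nu$ is at most Lebesgue measure. Let $\psi\ge0$ be Lipschitz with compact support, and choose $r$ so that $\psi(\mu^\omega_x)=0$ on $\Omega\setminus\Omega_r$. We may assume that $\Omega_r$ contains an item $x_*$. Give the vectors indexed by $\Omega_r$ the norm $|z|^2=s^{-1}\sum z_x^2$. The random vector $\Gamma=(\Gamma_{xx_*})_{x\in\Omega_r}$ is log-concave, and $E|\Gamma|^2\le C_r$.

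Consider the subspace spanned by the constant vector, the vector $(\mu_x)$, and the indicators of the clusters from Step 1. By taking the parameter of Step 1 small, we make the mean square distance of $\Gamma$ from this subspace as small as we wish, while its dimension stays bounded along the sequence. So for each $0<\epsilon<1/2$ there is a fixed number $N$ such that, eventually, some $N$ balls of radius $\epsilon$ together contain $\Gamma$ with probability at least $1-\epsilon^2$. Let
$$Q=\{z:\Pr(|\Gamma-z|\le2\epsilon)\ge\epsilon^2/N\}.$$
This set is convex by (F4). It contains each of the balls whose probability is at least $\epsilon^2/N$, so $\Pr(\Gamma\notin Q)\le2\epsilon^2$. In particular, $Q$ contains a point of norm at most $C_r$. The inequalities of Jensen and Cauchy–Schwarz give
$$\mathrm{dist}(E(\omega\Gamma),Q)\le2E\,\mathrm{dist}(\Gamma,Q)\le C_r\epsilon.$$

Hence $|\Gamma-E(\omega\Gamma)|\le C_r\epsilon$ with probability at least $\epsilon^2/N$. By (A.3), there are eventually an extension $f$ and a number $\zeta$ for which the vector $(Y_x-\zeta-\mu^\omega_x)_{x\in\Omega_r}$ has norm at most $C_r\epsilon$. The numbers $Y_x-\zeta$ are distinct points of a lattice with spacing $1/s$. Therefore
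$$\frac1s\sum_{x\in\Omega}\psi(\mu^\omega_x)\le\int\psi+C_{r,\psi}\,\epsilon+o(1).$$
Letting $\epsilon\to0$ proves the upper bound on $\nu$.

For the reverse bound, take a smooth $\psi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_L(z)=\psi(z/L)$. Every rank is held by exactly one item, so (A.2) gives
$$\frac1s\sum_{x\in\Omega}E(\omega\psi_L(Y_x))\to\int\psi_L.$$
Expand $\psi_L(Y_x)$ around $\mu^\omega_x$. The linear term has weighted mean zero, and the remainder has weighted mean $O(L^{-2})$. There are $O(Ls)$ items in $\Omega_{3L}$, and by (A.1) the others contribute $O(se^{-L/14})$ to the sum. Thus $\int\psi_L-\int\psi_L\,d\nu=O(1/L)$. Letting $L\to\infty$ shows that the nonnegative difference between Lebesgue measure and $\nu$ is zero.

**Step 3.** *Fix $r$, a real $\theta$ and $\epsilon>0$, and let $r'=r+|\theta|+1$. Along a subsequence there is an injection $x\mapsto x'$ into $\Omega_{r'}$, defined on all but $\epsilon s$ items of $\Omega_r$, with $\|Y_{x'}-Y_x-\theta\|_1\le\epsilon$.*

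Take the centers from Step 1 for $r'$ and $\epsilon$. Let $Z_1,\dots,Z_d$ list the variables $\mathrm{sign}(\xi_z-\xi_{z'})$ over ordered pairs of centers, padded with zeros so that $d=M^2$. The vectors $v_x=(E(\xi_xZ_i))_{i\le d}$ are uniformly bounded on $\Omega$. Pass to a subsequence along which the measures with mass $1/s$ at each $(\mu_x,v_x)$ have a vague limit $\Lambda$.

If $\sum|\tau_i|\le1/2$, then $\omega=1+\sum\tau_i(Z_i-EZ_i)$ is a weight, and $\mu^\omega_x=\mu_x+\tau\cdot v_x$. By Step 2, every smooth $\psi$ of compact support satisfies
$$\int\psi(\mu+\tau\cdot v)\,d\Lambda=\int\psi.$$
In particular, the $\mu$-marginal of $\Lambda$ is Lebesgue measure. Differentiating at $\tau=0$ gives $\int\psi^{(k)}(\mu)\,v^\alpha\,d\Lambda=0$ for every monomial $v^\alpha$ of degree $k\ge1$. The $\mu$-marginal of $v^\alpha\Lambda$ thus has a bounded density whose $k$th distributional derivative vanishes. This density is a bounded polynomial, hence a constant. Since $v$ is bounded, polynomial approximation shows that $\Lambda$ is invariant under translations of $\mu$.

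Cut $[-r,r]$ into finitely many intervals $J$ of length at most $\epsilon$. Cut the range of $v$ into finitely many cubes $V$ of side at most $\epsilon$, with boundaries of $\Lambda$-measure zero. The numbers of items in $J\times V$ and in $(J+\theta)\times V$ differ by $o(s)$. Match as many of them as possible. Discard the at most $2\epsilon s$ matches in which an item has no nearby center.

For a remaining match $x,x'$, with centers $z,z'$, the appropriate $Z_i$ gives
$$\|\xi_z-\xi_{z'}\|_1=E((\xi_z-\xi_{z'})Z_i)\le3\epsilon.$$
Hence $\|Y_{x'}-Y_x-\theta\|_1\le6\epsilon$. Replacing $\epsilon$ by $\epsilon/6$ proves the claim.

**Step 4.** *For every $r$ and $\gamma>0$, only $o(s^2)$ pairs of $\Omega_r$ are $\gamma$-separated.*

Suppose that $cs^2$ pairs are separated along a subsequence, and put $b=\eta\gamma/8$. The medians of the variables $Y_y-Y_x$ are bounded. Along a further subsequence, a fixed number $\theta$ is therefore within $b$ of such a median for $c's^2$ separated pairs $(x,y)$.

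Apply Step 3 with $\epsilon$ so small that $x'$ is defined for at least half of these pairs, and $\Pr(|Y_{x'}-Y_x-\theta|\ge b)\le\eta/4$. By (A.4),
$$\Pr(Y_y>Y_{x'})\ \ge\ \Pr(Y_y-Y_x\ge\theta+b)-\frac\eta4\ \ge\ \frac12-\frac{4b}\gamma-\frac\eta4-o(1)\ >\ \delta.$$
The same bound holds for $\Pr(Y_y<Y_{x'})$. Since $x\mapsto x'$ is injective, $\Omega_{r'}$ contains at least $c's^2/4$ balanced pairs, which is impossible.

**Step 5.** *The common motion is too small for (1).*

Fix a large $r$. By Step 2, $|\Omega_r|=(2r+o(1))s$. By Step 4 and (A.1), some $x_*\in\Omega_r$ satisfies
$$\sum_{x\in\Omega_r}\|\xi_x-\xi_{x_*}\|_1=o(s). \tag{A.5}$$
Let $\varphi(z)=\max(-1,\min(1,z))$. The sum $s^{-1}\sum_{x\in P}\varphi(Y_x)$ does not depend on $f$. We split it into three parts, measuring errors in $L^1$.

- The items outside $\Omega$ contribute a constant, with error at most $s^{-2}\sum_{y\notin\Omega}\sigma_W(y)=o(1)$. To see this, replace each rank by its median and use (2).
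- The items of $\Omega\setminus\Omega_r$ contribute a constant, with error $O(e^{-r/14})$, by (A.1).
- The items of $\Omega_r$ contribute $\Phi(\xi_{x_*})$, with error $o(1)$, by (A.5) and Step 2. Here $\Phi(z)=\int_{-r}^r\varphi(\mu+z)\,d\mu$.

We have $\Phi(z)=2z$ for $|z|\le r-1$, and $|\Phi(z)|\le2|z|$ for all $z$. So $\xi_{x_*}$ is within $O(re^{-r/14})+o(1)$ of a constant. It has mean zero, and therefore $E|\xi_{x_*}|\le a/2$ eventually, if $r$ is large enough.

By (A.5), all but $o(s)$ items of $\Omega_r$ now have $\sigma(x)\le sE|\xi_x|<as$. By (A.1) and (A.2), the items outside $\Omega_r$ contribute $O(se^{-r/14})+o(s)$ to the left side of (1). For large $r$ this contradicts (1). ∎

## Appendix B. Proof of Lemma 6

**Estimates for one pair.** Let $x\parallel y$, with $u,a_i,b_i,B,\rho$ as in Lemma 2, and assume $B\le\delta_0<0.2764$. Summing the bounds of that lemma for $0\le k<N$ gives
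$$Eu\ge N-B(1+\rho)^N/\rho.$$
The function $(1+\rho)^N/\rho$ decreases up to $\rho=1/(N-1)$ and then increases. For $1/3\le\rho\le2/3$, taking $N=3$ gives $Eu\ge3-64B/9>1.034$. For $1/N\le\rho\le1/(N-1)$ with $N\ge4$, we get $Eu\ge N(1-B(1+1/N)^N)>1.2$. Thus
$$\rho\le2/3\quad\Longrightarrow\quad Eu>1.034. \tag{B.1}$$

Next, $\Delta=a_1+a_3-a_2$ is nonnegative. To see this, take an extension in which $x,t,y$ are consecutive, and apply the first applicable rule below.

1. If $t\parallel x$, exchange $x$ and $t$.
2. If the item just before $x$ exists and is incomparable with $x$, exchange these two.
3. Exchange $t$ and $y$. This is allowed because $x<t$ and $x\parallel y$.

Each rule is injective. Rule 2 gives $u=3$. Rules 1 and 3 give $u=1$, and their images are distinguished by whether $x$ directly follows an incomparable item. Note also that in the image of rule 2, the item just before $y$ is greater than $x$ in $P$.

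Comparing coefficients shows that $\sum ia_i\ge\frac52(1-B)-2a_1+\frac12(\Delta+\Pr(u\ge4))$. With Lemma 2 this yields
$$Eu\ge\tfrac52-B\left(\tfrac52+2\rho+\rho^{-1}\right)+\tfrac12\left(\Delta+\Pr(u\ge4)\right). \tag{B.2}$$
For $\rho\ge2/3$ the right side is at least $\frac52-\frac{11}2B>0.979$. So $Eu>0.979$ for every $\rho$.

**The triple.** Now let $x,y,z$ be as in the lemma. Put $u=f(y)-f(x)$ and $v=f(z)-f(y)$, and use primes for the quantities of the pair $y,z$. By the last estimate, the likelier order of a pair that is not $\delta$-balanced agrees with the order of its means. Hence $B=\Pr(u<0)<\delta$ and $B'=\Pr(v<0)<\delta$. We must show that $Eu+Ev\ge2+\kappa$.

*Case 1: one of the two pairs is comparable.* Reversing $P$ if necessary, assume $y<z$ and $x\parallel y$. Then $v\ge1$, and $v\ge2$ when $u=-1$. So $Ev\ge1+\rho B$. If $\rho\le2/3$, use (B.1). Otherwise (B.2) gives $Eu+Ev\ge\frac72-\frac{14}3B>2.2$.

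*Case 2: the three items form an antichain.* If $\rho$ or $\rho'$ is at most $2/3$, then $Eu+Ev>1.034+0.979>2.01$. Assume that both exceed $2/3$.

The extensions with $(u,v)=(3,-1)$ are missed by the injection above, because $z\parallel x$. Hence $\Delta\ge p(3,-1)=p(2,1)$, and symmetrically $\Delta'\ge p(1,2)$. Exchanging $x,y$ gives $p(1,j)=p(-1,j+1)$ for $j\ge1$. Permuting three consecutive items gives $p(1,1)=p(1,-2)\le\Pr(v\le-2)$. Splitting the event $u=1$ according to $v$, we obtain
$$\rho B\le2(1-\rho')B'+\Delta'+\Pr(v\ge4).$$
The symmetric inequality holds as well. Substitute both into the sum of (B.2) for the two pairs. Since $\frac72+\frac\rho2+\frac1\rho\le\frac{16}3$ on $[2/3,1]$, the result is
$$Eu+Ev\ge5-\tfrac{16}3(B+B')>2.05.$$

*Case 3: $x\parallel y$, $y\parallel z$ and $x<z$.* Here $u+v\ge1$. Let $q=(\sqrt5-1)/2$, so that $q^2=1-q$, and let $\theta=2\delta_0=2/(3+q)$. For $\lambda\in\{3+q,\,4+3q\}$ put
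$$H_\lambda(u,v)=u+v-2+\lambda\left(\mathbf 1(u<0)+\mathbf 1(v<0)-\theta\right).$$
It suffices to show that $EH_\lambda\ge0$ for one of the two values, since then $Eu+Ev-2\ge2\lambda(\delta_0-\delta)$.

Outcomes with $\min(u,v)\le-2$ have $H_\lambda\ge-1+\lambda(1-\theta)>0$. The other outcomes fall into the groups below. Within a group the outcomes are equally likely, by exchanges of adjacent items.

| Group of outcomes | Sum of $H_\lambda$ for $\lambda=3+q$ | Sum of $H_\lambda$ for $\lambda=4+3q$ |
|---|---|---|
| $(1,1),(-1,2),(2,-1)$ | $-2q^2$ | $0$ |
| $(1,j),(-1,j+1)$, with $j\ge2$ | $2(j-2)+q$ | $2(j-2)+q^2$ |
| $(j,1),(j+1,-1)$, with $j\ge2$ | $2(j-2)+q$ | $2(j-2)+q^2$ |
| $(i,j)$, with $i,j\ge2$ | $i+j-4$ | $i+j-4-2q$ |

Let $S=p(1,2)+p(2,1)$. If $S\ge2q\,p(1,1)$, the first value of $\lambda$ gives $EH_\lambda\ge qS-2q^2p(1,1)\ge0$.

Otherwise (F3) gives $p(2,2)\le S^2/(4p(1,1))\le qS/2$, and we use the second value. The only negative entries are then at $(2,2)$, $(2,3)$ and $(3,2)$. The first is covered by $q^2S-2q\,p(2,2)\ge0$.

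An item lying between $x$ and $y$ is incomparable with at least one of them. Exchanging it with that one shows that $p(2,3)\le p(1,3)+p(1,4)$. The entry at $(2,3)$ exceeds $-1$, while the groups of $(1,3)$ and $(1,4)$ have sums above $1$, so this term is covered too. The term $(3,2)$ is symmetric. Hence $EH_\lambda\ge0$. ∎
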